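# On the Optimal Hellinger Bound for Transfer Learning with Multiple Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

Phung et al. (2021) bound the target loss by the source losses, a label shift and Hellinger distances between representations. We show that their inequality needs a further term, and we determine the smallest valid bound in terms of the corrected source losses and all pairwise Hellinger distances. We first give an explicit bound $U$ in which sources may receive negative weights and source diversity lowers the guarantee. It can be smaller than the optimal Hellinger bound for every source mixture by an arbitrarily high power of the shift. We then locate a sharp threshold. For many sources $K$ and losses scaled to $[0,1]$, $U$ equals the worst-case target loss whenever all source-target divergences are at most $(1-\varepsilon)(1-U)/\ln K$. At $(1+\varepsilon)(1-U)/\ln K$ equality can fail, and the worst-case loss is NP-hard to compute.

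## 1 Introduction

Multiple source domain adaptation (MSDA) and domain generalization (DG) ask a classifier trained on several domains to perform well on another. Methods that learn domain-invariant (DI) representations are usually justified by upper bounds on the target loss, following Ben-David et al. [2].

The main theorem of Phung et al. [1] is such a bound, stated with the latent Hellinger distance between the target and a source mixture. Its pairwise version grows with the distances among the sources, which motivates aligning, or *compressing*, them. For one reference distribution, the sharp Hellinger inequality is now known [6, 7], and it can be applied to any mixture. This discards the position of the sources relative to each other. We ask (1) what the best bound is when all the distances are used, and (2) when it can be computed. Our contributions are as follows.

- In Section 2.2, we characterize when the bound of [1] is valid, and prove a corrected bound with signed source weights. The proofs are in Appendix A.
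- In Section 2.3, we identify the worst-case target loss for any number of sources and any distances, and show that our bound equals it up to an explicit radius. Appendix B contains the proofs.
- In Section 2.4, we show that this radius is asymptotically sharp, including its constant, and that computing the optimal bound is NP-hard beyond it. This is proved in Appendix C.
- In Section 3, we give an example in which our bound has the correct order $\varepsilon^{2K}$, while the sharp Hellinger bound for every mixture has order at least $\varepsilon^2$.

All results concern population quantities, and optimality is relative to the information listed in Definition 2.

## 2 Main Theory

### 2.1 Notations

The data space $\mathcal X$ and latent space $\mathcal Z$ are standard Borel, and $\mathcal Y_\Delta$ is the simplex over $C\ge2$ classes. A domain $\mathbb D^j=(\mathbb P^j,f^j)$ consists of a distribution on $\mathcal X$ and a labeling function $f^j:\mathcal X\to\mathcal Y_\Delta$. Index $0$ denotes the target and $i\in[K]$ a source. For a probability vector $\pi$, let $\mathbb P^\pi=\sum_i\pi_i\mathbb P^i$.

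A hypothesis is $\hat f=\hat h\circ g$, with $g:\mathcal X\to\mathcal Z$ and $\hat h:\mathcal Z\to\mathcal Y_\Delta$. Given a loss $l:\mathcal Y_\Delta\times[C]\to[0,L]$, put $\ell(a,b)=\sum_y l(a,y)b_y$. The normalized loss on domain $j$ is
$$R_j=\tfrac1L\,\mathbb E_{\mathbb P^j}\,\ell(\hat f(x),f^j(x)).$$

Let $\mathbb P^j_g=g_\#\mathbb P^j$ have density $p_j$ with respect to a common measure, and let $\psi_j=\sqrt{p_j}\in L^2$. We normalize the Hellinger divergence as in [1]:
$$D_{jk}=d_{1/2}(\mathbb P_g^j,\mathbb P_g^k)^2=2\|\psi_j-\psi_k\|^2,\qquad G_{jk}=\langle\psi_j,\psi_k\rangle=1-\tfrac14D_{jk},\qquad \theta_i=\arccos G_{0i}.$$

Let $\mathbb P^j_z$ be the law of $x\sim\mathbb P^j$ given $g(x)=z$. The latent labeling function is $h^j(z)=\int f^j\,d\mathbb P^j_z$. Define
$$\delta_i=\tfrac12\mathbb E_{\mathbb P^i}\|f^0-f^i\|_1,\qquad
\lambda_i=\tfrac12\int_{p_0>0}\|h^0-h^i\|_1\,d\mathbb P^i_g,\qquad
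\tau_i=\int_{p_0>0}\mathrm{TV}(\mathbb P^0_z,\mathbb P^i_z)\,d\mathbb P^i_g .$$
These are the label shift on the input space, the label shift on the latent space, and the data shift hidden by $g$. Lemma 9 shows that $\lambda_i\le\delta_i+\tau_i$.

### 2.2 Upper Bounds on the Target Loss

In this notation, Theorem 1 of [1] asserts
$$R_0\le\sum_i\pi_iR_i+2\max_i\delta_i+\sqrt2\,d_{1/2}(\mathbb P^0_g,\mathbb P^\pi_g).\tag{1}$$

**Proposition 1.** *Fix the data distributions, $\pi$ and $g$. Inequality (1) holds for all labeling functions, classifiers $\hat h$ and losses if and only if $\mathrm{TV}(\mathbb P^0,\mathbb P^\pi)\le\sqrt2\,d_{1/2}(\mathbb P^0_g,\mathbb P^\pi_g)$.*

Thus (1) fails for some labeling whenever $g$ exactly aligns two different data distributions. This is the phenomenon described in [3, 4]. The proof in [1] compares $h^0$ and $h^i$ using a proposition that requires both to be induced by the same data distribution, whereas they are induced by $\mathbb P^0$ and $\mathbb P^i$. The term $\tau_i$ accounts for the difference.

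**Definition 2.** A *problem* is a choice of spaces, domains, loss and hypothesis. It has *profile* $(G,r)$ if its matrix of latent affinities is $G$ and $R_i+\lambda_i\le r_i$ for every source. A profile is *realizable* if some problem has it. We write $V(G,r)$ for the supremum of $R_0$ over these problems.

One may always take $r_i=R_i+\delta_i+\tau_i$. By definition, $V$ is the smallest valid bound that depends only on the profile.

**Theorem 3.** *For every problem with profile $(G,r)$ and every $w\in\mathbb R^K$,*
$$\sqrt{R_0}\le\sum_{i=1}^K w_i^+\sqrt{r_i}+\Big(1-2\sum_{i=1}^Kw_iG_{0i}+\sum_{i,j=1}^Kw_iw_jG_{ij}\Big)^{1/2},\tag{2}$$
*where $w_i^+=\max(w_i,0)$. Hence $V\le U\le1$, where $U=U(G,r)$ is the square of the infimum of the right-hand side over $w$.*

The weights need not sum to one, and the loss of a source with negative weight is not charged. To compare with earlier bounds, let $r_\pi=\sum_i\pi_ir_i$, let $\theta_\pi$ be the angle between the root densities of $\mathbb P_g^0$ and $\mathbb P_g^\pi$, and put
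$$\Phi(t,\theta)=\sin^2\min\Big\{\tfrac{\pi}{2},\ \theta+\arcsin\sqrt{\min(t,1)}\Big\}.$$

**Corollary 4.** *For every probability vector $\pi$:*

1. $R_0\le\Phi(r_\pi,\theta_\pi)\le r_\pi+\frac1{\sqrt2}d_{1/2}(\mathbb P^0_g,\mathbb P^\pi_g)$.
2. *$\sqrt{R_0}\le\sum_i\pi_i\sqrt{r_i}+\frac12\Delta_\pi$ and $R_0\le r_\pi+\Delta_\pi$, where*
$$\Delta_\pi=\Big(2\sum_i\pi_iD_{0i}-\sum_{i,j}\pi_i\pi_jD_{ij}\Big)^{1/2}.$$

Part 1 is the one-reference inequality of [6, 7], applied to the mixture. When all $\tau_i=0$, it gives (1) with both correction terms at least halved. Theorem 3 remains valid if mixtures are appended to the sources with budgets $r_\pi$, and $U$ is then at most each of their bounds in part 1.

Part 2 replaces the discrepancy in Theorem 3 of [1], which is
$$\sum_{i,j}\frac{\sqrt{2\pi_j}}K\big(\sqrt{D_{0i}}+\sqrt{D_{ij}}\big)\ \ge\ \sum_j\sqrt{2\pi_jD_{0j}}\ \ge\ \Delta_\pi .$$
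In $\Delta_\pi$, the source-source divergences enter with the opposite sign.

### 2.3 Characteristics of the Optimal Bound

#### 2.3.1 The Worst-Case Target Loss

Let $\mathrm{CP}$ be the cone of *completely positive* matrices, that is, Gram matrices of nonnegative vectors. It is closed and convex, so it also contains the Gram matrices of nonnegative $L^2$ functions.

**Theorem 5.** *A profile with $r\ge0$ is realizable if and only if $G\in\mathrm{CP}$ and $G$ has unit diagonal. In that case*
$$V(G,r)=\max\{A_{00}:\ A\in\mathrm{CP},\ G-A\in\mathrm{CP},\ A_{ii}\le r_i\text{ for }i\in[K]\}.\tag{3}$$
*However each $r_i$ is split into three nonnegative parts, $V$ is attained by a two-class problem in which $R_i,\delta_i,\tau_i$ are at most these parts.*

So separate upper bounds on $R_i,\delta_i,\tau_i$ give nothing beyond their sum. A matrix of order at most four is completely positive exactly when it is positive semidefinite and entrywise nonnegative [16]. Hence (3) is a semidefinite program for $K\le3$.

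#### 2.3.2 Exactness of the Explicit Bound

Define
$$\Lambda_K=1+\min\Big\{K,\ \min_{0<p<1/3}\frac{2\ln(K/p)}{(1-(3p)^{1/4})^2}\Big\}.$$
Then $\Lambda_K\le K+1$, and the choice $p=1/\ln K$ shows that $\Lambda_K=(2+o(1))\ln K$.

**Theorem 6.** *Let $(G,r)$ be realizable and $U=U(G,r)$.*

1. *If $\tan^2\theta_i\le(1-U)/\Lambda_K$ for all $i$, then $V(G,r)=U$. In particular, for every $\varepsilon>0$ and $K\ge K_0(\varepsilon)$,*
$$\max_iD_{0i}\le(1-\varepsilon)\frac{1-U}{\ln K}\quad\Longrightarrow\quad V(G,r)=U.\tag{4}$$
2. *Suppose only that $c=\min\{1-U,1-r_1,\dots,1-r_K\}>0$. Then some problem with the same budgets $r$ has $R_0=U$ and divergences $D'_{jk}$ satisfying*
$$D_{jk}-\frac{D_{jk}^2}{8c}\le D'_{jk}\le D_{jk}\qquad(0\le j,k\le K).$$

The second part says that $U$ is attained after a second-order change in the divergences, uniformly in $K$.

#### 2.3.3 Compressed Representations

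Call a valid bound $F(G,r)$ *monotone* if increasing the divergences $D_{jk}$ never decreases it. Bounds obtained by adding up pairwise distances are of this kind.

**Proposition 7.** *Every monotone valid bound satisfies $F(G,r)\ge\min_i\Phi(r_i,\theta_i)\ge U(G,r)$. If all sources have the same latent distribution, then $V=U=\min_i\Phi(r_i,\theta_i)$.*

A monotone bound therefore never improves on the best single source. Moreover, for fixed budgets and a fixed common distance to the target, exact compression of the sources gives the largest worst-case loss. It can improve this guarantee only by reducing the budgets or the distances to the target.

### 2.4 Trade-off between Exactness and Tractability

One might hope that a different formula extends (4) to larger divergences. We now rule this out for efficiently computable formulas. A profile is encoded by a rational vector $r$ and a rational matrix $M$ with $G_{jk}=M_{jk}/\sqrt{M_{jj}M_{kk}}$.

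**Theorem 8.** *Fix $\varepsilon>0$ and a rational $u\in(0,1)$. Consider the realizable profiles with*
$$U(G,r)=u\qquad\text{and}\qquad\max_iD_{0i}\le(1+\varepsilon)\frac{1-u}{\ln K}.$$

1. *For every sufficiently large $K$, some such profile with $K$ sources has $V<U$.*
2. *On these profiles it is NP-hard to decide whether $V=U$. Unless $\mathrm P=\mathrm{NP}$, $V$ cannot be computed within $2^{-N}$ in time polynomial in $N$ and the input length.*

*Remark.* The quantity $U$ can always be computed in that time (Appendix C). Thus $(1-U)/\ln K$ is the threshold both for the exactness of (2) and for the tractability of the optimal bound.

## 3 Example

Fix $K\ge2$ and let $0<\varepsilon<1$. Take $\mathbb P^i_g=N(i\varepsilon,1)$ and $r_i=\varepsilon^{2K}$. Let $\mathbb P_g^0$ be $(1-\varepsilon^{2K})N(0,1)$ plus an atom of mass $\varepsilon^{2K}$ at zero. The target continues the trend of the sources and has a small unseen part.

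**Mixtures.** The half-line $(-\infty,0]$ has target mass at least $1/2$ and mixture mass at most $1/2-\varepsilon/5$. Since $\mathrm{TV}\le\sin\theta_\pi$, every mixture has
$$\Phi(r_\pi,\theta_\pi)\ge\sin^2\theta_\pi\ge\varepsilon^2/25 .$$
By Proposition 7, every monotone bound is also at least $\varepsilon^2/25$. The Rényi divergences of order at least one of the target from any mixture are infinite.

**Signed weights.** Let $\chi_i$ be the root density of $N(i\varepsilon,1)$ and take $w_i=(-1)^{i+1}\binom Ki$, so that $\sum_iw_i^+=2^{K-1}$. The function $\chi_0-\sum_iw_i\chi_i$ is a $K$-th finite difference. By Plancherel's theorem its norm is at most $\varepsilon^K\|\chi_0^{(K)}\|$. Also $\|\psi_0-\chi_0\|\le\sqrt2\,\varepsilon^K$. Hence
$$\varepsilon^{2K}\le V\le U\le\big(2^{K-1}+\sqrt2+\|\chi_0^{(K)}\|\big)^2\varepsilon^{2K},$$
where the first inequality comes from a classifier that errs only on the atom.

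## 4 Related Works

*Representation bounds.* Zhao et al. [3] and Johansson et al. [4] showed that aligned marginals and small source loss do not control the target loss. Terms for lost information and latent label shift appear in [4, 5], and $\tau_i$ and $\lambda_i$ follow those ideas. The bound of [1] is restated in [13]. Bounds that increase with source-source distances, for other divergences, are given in [11, 12]. Negative source weights were proposed for risks by Krueger et al. [14]; in (2) they act on root densities.

*Change of measure.* The closest work is that of Weber et al. [6], who use Gram matrices of root densities to bound the loss over one Hellinger ball. For the zero-one loss their bound is $\Phi$, which Liu et al. [7] derive from data processing. Kepplinger and Vidyashankar [8] intersect two balls using a barycentric identity, of which $\Delta_\pi$ is a many-source relative. Rényi and $f$-divergence bounds are developed in [9, 10]. Bounds that use information outside the profile are not subsumed by ours. These include the variance refinement in [6], the hypothesis-dependent bounds in [10], and the hockey-stick inequality in [7], which uses the likelihood ratio and also gives the correct order in Section 3.

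*Gram matrices.* Splitting a Gram matrix according to outcomes, as in (3), is standard for quantum measurements, with the semidefinite cone in place of $\mathrm{CP}$; see [15]. The scale $\sqrt{\log K}$ for representing inner products by bounded functions, and its proof by tail bounds, come from [17, 18, 19]. Lemma 12 is a version with the leading constant we need. Forcing functions to be signs is the device of Frenkel and Weiner [20, Theorem 2.2]. Our reduction makes it work at the smallest possible angle.

## 5 Conclusion

We corrected the multi-source Hellinger bound of [1] and determined its best possible form. Below the divergence $(1-U)/\ln K$, asymptotically, the answer is the signed-weight bound (2). Above it, the answer is given by (3) and is NP-hard to compute. Estimating the profile from samples is not addressed here.

## Appendix A: Upper Bounds on the Target Loss

**Proof of Proposition 1.** Suppose the condition holds. The function $\ell(\hat f,f^0)/L$ takes values in $[0,1]$, so replacing $\mathbb P^0$ by $\mathbb P^\pi$ changes its mean by at most $\mathrm{TV}(\mathbb P^0,\mathbb P^\pi)$. We also have
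$$|\ell(a,b)-\ell(a,b')|\le\tfrac L2\|b-b'\|_1.\tag{5}$$
Thus $R_0\le\sum_i\pi_i(R_i+\delta_i)+\mathrm{TV}(\mathbb P^0,\mathbb P^\pi)$, which implies (1).

Conversely, choose $E$ with $\mathbb P^0(E)-\mathbb P^\pi(E)=\mathrm{TV}(\mathbb P^0,\mathbb P^\pi)$. In every domain, label $E$ with class 2 and its complement with class 1. Let $\hat h$ always predict class 1, and let $l(a,y)=L(1-a_y)$. Then $\delta_i=0$ and $R_j=\mathbb P^j(E)$, so (1) is the stated condition. ∎

**Lemma 9.** *We have $\lambda_i\le\delta_i+\tau_i$. Moreover, the function $q(z)=\mathbf 1_{\{p_0(z)>0\}}\,\ell(\hat h(z),h^0(z))/L$ satisfies*
$$0\le q\le1,\qquad\int qp_0=R_0,\qquad\int qp_i\le R_i+\lambda_i.$$

*Proof.* Write
$$h^0(z)-h^i(z)=\int f^0\,d(\mathbb P^0_z-\mathbb P^i_z)+\int(f^0-f^i)\,d\mathbb P^i_z.$$
The first term has $\ell_1$ norm at most $2\,\mathrm{TV}(\mathbb P^0_z,\mathbb P^i_z)$. Taking norms and integrating over $\{p_0>0\}$ against $\mathbb P_g^i$ gives the first claim. Since $\ell$ is linear in its second argument, conditioning on $z$ gives $LR_j=\int\ell(\hat h,h^j)p_j$. The remaining claims follow from this and (5). ∎

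Given any vectors $\psi_0,\dots,\psi_K$ with Gram matrix $G$, call $v$ *admissible* if $\|v\|\le1$ and $0\le\langle v,\psi_i\rangle\le\sqrt{r_i}$ for all $i\in[K]$.

**Lemma 10.** *We have $\sqrt U=\max\{\langle v,\psi_0\rangle: v\text{ admissible}\}$ and $U\le\min_i\Phi(r_i,\theta_i)$.*

*Proof.* Projection onto the span of the $\psi_j$ preserves admissibility, so we may work in that span. The last term of (2) is $\|\psi_0-\sum_iw_i\psi_i\|$. Hence
$$\sqrt U=\inf_w\max_{\|v\|\le1}\Big[\langle v,\psi_0\rangle+\sum_i\big(w_i^+\sqrt{r_i}-w_i\langle v,\psi_i\rangle\big)\Big].$$
The bracket is continuous, convex in $w$ and affine in $v$, and the ball is compact. The minimax theorem lets us exchange the two operations. The infimum of the sum over $w$ is $0$ for admissible $v$ and $-\infty$ otherwise. This proves the identity.

Extend an admissible $v$ to a unit vector by adding a component in a new orthogonal direction. Its angle to $\psi_i$ is at least $\frac\pi2-\arcsin\sqrt{\min(r_i,1)}$. Its angle to $\psi_0$ is smaller by at most $\theta_i$. Hence $\langle v,\psi_0\rangle\le\sqrt{\Phi(r_i,\theta_i)}$. ∎

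**Proof of Theorem 3.** Assume $R_0>0$ and put $v=q\psi_0/\sqrt{R_0}$. Then $\|v\|^2=\int q^2p_0/R_0\le1$ and $\langle v,\psi_0\rangle=\sqrt{R_0}$. By Cauchy–Schwarz,
$$0\le\langle v,\psi_i\rangle\le R_0^{-1/2}\Big(\int qp_0\Big)^{1/2}\Big(\int qp_i\Big)^{1/2}\le\sqrt{r_i}.$$
So $v$ is admissible, and Lemma 10 gives $R_0\le U$. Taking $w=0$ gives $U\le1$. ∎

**Proof of Corollary 4.** The preceding proof uses only $\int qp_i\le r_i$, which a mixture satisfies with budget $r_\pi$. Lemma 10 therefore gives $R_0\le\Phi(r_\pi,\theta_\pi)$. The identity $\sin^2\beta-\sin^2\alpha=\sin(\beta-\alpha)\sin(\beta+\alpha)$ gives
$$\Phi(r_\pi,\theta_\pi)-r_\pi\le\sin\theta_\pi\le2\sin(\theta_\pi/2)=d_{1/2}(\mathbb P_g^0,\mathbb P_g^\pi)/\sqrt2.$$

For part 2, take $w=\pi$ and use
$$\Big\|\psi_0-\sum_i\pi_i\psi_i\Big\|^2=\sum_i\pi_i\|\psi_0-\psi_i\|^2-\tfrac12\sum_{i,j}\pi_i\pi_j\|\psi_i-\psi_j\|^2=\tfrac14\Delta_\pi^2 .$$
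The additive form follows from $\sum_i\pi_i\sqrt{r_i}\le\sqrt{r_\pi}$ and from $x^2-y^2\le2(x-y)$ for $0\le y\le x\le1$. ∎

## Appendix B: Characteristics of the Optimal Bound

We first turn matrices into learning problems.

**Lemma 11.** *Let $A,B\in\mathrm{CP}$, let $A+B$ have unit diagonal, and let $A_{ii}\le r_i$ for $i\in[K]$. Let $\alpha_i,\beta_i,\gamma_i\ge0$ sum to one. Then some two-class problem with profile $(A+B,r)$ has*
$$R_0=A_{00},\qquad R_i=\alpha_iA_{ii},\qquad\delta_i=\beta_iA_{ii},\qquad\tau_i\le\gamma_iA_{ii}.$$

*Proof.* Represent $A$ and $B$ as Gram matrices of nonnegative vectors on disjoint finite sets $\mathcal Z_A$ and $\mathcal Z_B$. Their concatenations are root densities on $\mathcal Z=\mathcal Z_A\cup\mathcal Z_B$ with Gram matrix $A+B$. Domain $j$ gives $\mathcal Z_A$ mass $A_{jj}$.

Let $\mathcal X=\mathcal Z\times\{0,1\}$ and let $g$ be the projection. Under the target, the second coordinate is $0$. Under source $i$, it is $1$ with probability $\gamma_i$ when $z\in\mathcal Z_A$, and is $0$ otherwise.

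On $\mathcal Z_A\times\{0\}$, class 2 has probability $1$ in the target and $\alpha_i/(\alpha_i+\beta_i)$ in source $i$, with $0/0=0$. All other points have class 1. Let $\hat h$ always predict class 1 and let $l(a,y)=L(1-a_y)$. The four relations follow directly from the definitions. Lemma 9 gives $R_i+\lambda_i\le A_{ii}\le r_i$. ∎

**Proof of Theorem 5.** Given a problem, put $A_{jk}=\int q\psi_j\psi_k$. Then $A$ and $G-A$ are the Gram matrices of the nonnegative functions $\sqrt q\,\psi_j$ and $\sqrt{1-q}\,\psi_j$. By Lemma 9, $A$ is feasible in (3) and $A_{00}=R_0$.

Conversely, Lemma 11 realizes any feasible $A$, with any prescribed split of the budgets. Taking $A=0$ gives the realizability criterion. The feasible set is closed and bounded, so the maximum is attained. ∎

Call a random vector *isotropic* if it has mean zero and identity covariance.

**Lemma 12.** *For any vectors $b_1,\dots,b_K$, there is an isotropic random vector $\xi$ in their span such that $\langle b_i,\xi\rangle^2\le(\Lambda_K-1)\|b_i\|^2$ almost surely for all $i$.*

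*Proof.* If the span has dimension $k\le K$, the uniform law on its sphere of radius $\sqrt k$ gives the constant $K$.

For the other constant, fix $0<p<1/3$ and put $t=\sqrt{2\ln(K/p)}$ and $\kappa=\sqrt{3p}$. Start from $\Sigma_0=I$. For $n\ge0$, draw independent $\zeta_n\sim N(0,\Sigma_n)$ and define
$$E_n=\{|\langle b_i,\zeta_n\rangle|\le t\kappa^{n/2}\|b_i\|\text{ for all }i\},\qquad\Sigma_{n+1}=\mathbb E[\zeta_n\zeta_n^\top\mathbf 1_{E_n^c}].$$
If $\Sigma_n\preceq\kappa^nI$, then $\Pr(E_n^c)\le Ke^{-t^2/2}=p$. Cauchy–Schwarz and the Gaussian fourth moment then give $x^\top\Sigma_{n+1}x\le\sqrt{3p}\,x^\top\Sigma_nx$. By induction, $\Sigma_n\preceq\kappa^nI$ for all $n$.

Consequently $\xi=\sum_n\zeta_n\mathbf 1_{E_n}$ converges almost surely and in $L^2$. Its terms are independent and symmetric, so it is centered with covariance $\sum_n(\Sigma_n-\Sigma_{n+1})=I$. Finally, $|\langle b_i,\xi\rangle|\le t\|b_i\|/(1-\sqrt\kappa)$. Minimize over $p$. ∎

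**Proof of Theorem 6.** Let $v$ attain the maximum in Lemma 10. Put $a_j=\langle v,\psi_j\rangle\ge0$ and $A=aa^\top$. Then $A\in\mathrm{CP}$, $A_{00}=U$ and $A_{ii}\le r_i$. The matrix $B=G-A$ is the Gram matrix of the vectors $T\psi_j$, where $T=(I-vv^\top)^{1/2}$ is a contraction.

*Part 1.* It suffices to show that $B\in\mathrm{CP}$. If $U=1$, the hypothesis makes all $\psi_j$ equal, and $B=0$. Otherwise write $T\psi_0=\sqrt{1-U}\,e$ with $\|e\|=1$. We have $\psi_i/\cos\theta_i=\psi_0+x_i$ with $\|x_i\|=\tan\theta_i$. Decompose
$$Tx_i=\alpha_ie+b_i,\qquad b_i\perp e,\qquad\alpha_i^2+\|b_i\|^2\le\tan^2\theta_i.$$
Take $\xi$ from Lemma 12. The linear map $J$ defined by $Je=1$ and $Jb=\langle b,\xi\rangle$ on the span of the $b_i$ is an isometry into $L^2$. By Cauchy–Schwarz, almost surely
$$\frac{JT\psi_i}{\cos\theta_i}\ge\sqrt{1-U}-|\alpha_i|-\sqrt{\Lambda_K-1}\,\|b_i\|\ge\sqrt{1-U}-\sqrt{\Lambda_K}\tan\theta_i\ge0.$$
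Also $JT\psi_0\ge0$. Thus $B\in\mathrm{CP}$, and Theorems 3 and 5 give $V=U$. Statement (4) follows from
$$\tan^2\theta_i=(1-D_{0i}/4)^{-2}-1=\tfrac12D_{0i}\big(1+O(D_{0i})\big).$$

*Part 2.* Write $T\psi_j=c_ju_j$, with $\|u_j\|=1$ and $c_j^2=1-a_j^2\ge c$. Put $x_{jk}=1-\langle u_j,u_k\rangle\ge0$. The root densities of $N(2u_j,I)$ have inner products $e^{-x_{jk}}$. Hence $B'_{jk}=c_jc_ke^{-x_{jk}}$ defines a completely positive matrix with the same diagonal as $B$. Now
$$c_jc_kx_{jk}=c_jc_k+a_ja_k-G_{jk}\le1-G_{jk}=D_{jk}/4.$$
Since $0\le e^{-x}-1+x\le x^2/2$ for $x\ge0$, we obtain $0\le B'_{jk}-B_{jk}\le D_{jk}^2/(32c)$. Apply Lemma 11 to $A$ and $B'$, noting that $D_{jk}-D'_{jk}=4(B'_{jk}-B_{jk})$. ∎

**Proof of Proposition 7.** Choose $\beta_0\in[0,\pi/2]$ with $\sin^2\beta_0=\min_i\Phi(r_i,\theta_i)$, and put $\beta_i=(\beta_0-\theta_i)^+$. Then $\sin^2\beta_i\le r_i$. With $\theta_0=0$,
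$$|\beta_j-\beta_k|\le|\theta_j-\theta_k|\le\arccos G_{jk}.$$
Apply Lemma 11 to $A_{jk}=\sin\beta_j\sin\beta_k$ and $B_{jk}=\cos\beta_j\cos\beta_k$. The resulting problem has $R_0=\sin^2\beta_0$ and affinities $G'_{jk}=\cos(\beta_j-\beta_k)\ge G_{jk}$. Hence $F(G,r)\ge F(G',r)\ge\sin^2\beta_0\ge U$, the last step by Lemma 10.

If the sources coincide, all $\theta_i$ equal some $\theta\le\beta_0$. Then $G'=G$, and so $V\ge\sin^2\beta_0\ge U\ge V$. ∎

## Appendix C: The Threshold

We first construct a set $\mathcal N$ of short vectors such that an isotropic vector can satisfy $\max_{a\in\mathcal N}\langle a,\xi\rangle\le1$, but only with equality. Small perturbations of these constraints will then encode a hard problem.

**Lemma 13.** *For every $\varepsilon>0$ there are an integer $d$ and a number $\beta>0$, with $e^\beta$ an integer, such that the following holds. For each $k\ge1$ and $m=kd$, there is a set $\mathcal N=-\mathcal N\subset\mathbb R^m$ of size at most $e^{k\beta}$ such that:*

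*(a) $\|a\|^2\le(1+\varepsilon)/(2k\beta)$ for all $a\in\mathcal N$;*

*(b) $\operatorname{conv}\mathcal N$ contains the centered ball of radius $m^{-1/2}$;*

*(c) some isotropic $\xi$ satisfies $|\langle a,\xi\rangle|\le1$ almost surely for all $a\in\mathcal N$.*

*The Gram matrix of $\mathcal N$ is rational and computable in time $2^{O(k)}$.*

*Proof. One block.* Fix a rational $c\in(0,1/2)$ and let $d\to\infty$ through powers of two. We use the random covering argument of [23]. On the unit sphere of $\mathbb R^d$, a cap $\{p:\langle p,x\rangle\ge c\}$ with $\|x\|=1$ has measure $(1-c^2)^{d/2}e^{o(d)}$. The sphere has a $c^2$-net of size at most $(3/c^2)^d$. By a union bound, some set of $(1-c^2)^{-d/2}e^{o(d)}$ unit vectors meets every cap centered on the net. Move each of these vectors by at most $c^2$ to a rational point of the unit ball.

Index the coordinates by $\mathbb F_2^{\log_2d}$. Let $\Gamma$ be the group of $2d^2$ orthogonal maps
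$$x\mapsto\big(\pm(-1)^{s\cdot j}x_{j+t}\big)_j,\qquad s,t\in\mathbb F_2^{\log_2d},$$
where the sign $\pm$ is common to all coordinates. For a unit vector $x$ and uniform $\gamma\in\Gamma$, the vector $\gamma x$ is centered with covariance $I/d$: averaging over $s$ removes the off-diagonal entries, and averaging over $t$ equalizes the diagonal.

Let $\mathcal P$ be the union of the $\Gamma$-orbits of our rational points, and set
$$\rho=\min_{\|x\|=1}\max_{p\in\mathcal P}\langle p,x\rangle\ge c(1-2c),\qquad\beta=\ln\big(|\mathcal P|\,\lceil e^{5/c}\rceil\big).$$
Let $x^*$ attain the minimum. The number $\rho$ is the distance from the origin to the nearest facet hyperplane of the rational polytope $\operatorname{conv}\mathcal P$. So $\rho^2$ is rational, and the polytope contains the centered ball of radius $\rho$. Moreover,
$$\frac{(1+c)^2\beta}{\rho^2d}\le\frac{(1+c)^2}{(1-2c)^2}\cdot\frac{-\ln(1-c^2)}{2c^2}+o(1)\le\frac{1+\varepsilon}2\tag{6}$$
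if we take first $c$ small and then $d$ large. Fix these choices.

*Many blocks.* Let $Q=\lceil\sqrt k/c\rceil$, and let $\mathcal T$ consist of all $t\in\{0,1/Q,\dots,1\}^k$ with $\|t\|\le1+c$. Each $Qt$ is a nonnegative integer vector with sum at most $4k/c$. Therefore $|\mathcal T|\le\binom{\lfloor4k/c\rfloor+k}k\le e^{5k/c}$. Define
$$\mathcal N=\Big\{\frac{(t_1p_1,\dots,t_kp_k)}{\rho\sqrt m}:\ t\in\mathcal T,\ p_1,\dots,p_k\in\mathcal P\Big\}.$$
Symmetry, the size bound and computability follow from this description, and (6) gives (a).

For (b), let $x=(x_1,\dots,x_k)$ have norm at most one, and write $x_j=\|x_j\|\hat x_j$ with $\hat x_j$ a unit vector. Round each $\|x_j\|$ without bias to an adjacent multiple $t_j$ of $1/Q$. Then $t\in\mathcal T$, because the rounding error has norm at most $\sqrt k/Q\le c$. Independently draw $p_j\in\mathcal P$ with mean $\rho\hat x_j$. The resulting random element of $\mathcal N$ has mean $x/\sqrt m$.

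For (c), choose a block $j$ and an element $\gamma\in\Gamma$ uniformly and independently. Let $\xi$ equal $\sqrt m\,\gamma x^*$ in block $j$ and zero elsewhere. It is isotropic, and $|\langle a,\xi\rangle|=t_j|\langle p_j,\gamma x^*\rangle|/\rho\le1$. ∎

**Proof of Theorem 8.** Let $\mathrm{CUT}_n=\operatorname{conv}\{\sigma\sigma^\top:\sigma\in\{\pm1\}^n\}$. We use the known fact that deciding whether a rational matrix $S$ lies in $\mathrm{CUT}_n$ is NP-hard under polynomial-time Turing reductions [21, 22]. We may assume that $S$ is the Gram matrix of unit vectors $y_1,\dots,y_n$, since this is necessary and can be checked in polynomial time. Decreasing $\varepsilon$ only shrinks the class of profiles, so assume $\varepsilon\le1$ and $(1-u)(1+\varepsilon)<1$.

*Step 1: the profile.* Apply Lemma 13 with $\varepsilon/2$. Let $K$ satisfy
$$\ln K\ge\tfrac4\varepsilon\big(\beta+\ln(2n+1)\big),$$
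and let $k$ be the largest integer with $(2n+1)e^{k\beta}\le K$. Then $k\beta\ge(1-\varepsilon/4)\ln K$. By (a) and (b), the rational number $\eta=\max_{a\in\mathcal N}\|a\|^2$ satisfies
$$\frac1m\le\eta\le\frac{1+\varepsilon}{2\ln K}.$$

Work in the orthogonal sum $\mathcal E=\mathbb Re\oplus\mathbb R^m\oplus\operatorname{span}\{y_j\}$, where $\|e\|=1$. Let $b_1,\dots,b_K$ list the vectors
$$a,\qquad\frac{a\pm\eta y_j}{1+\eta}\qquad(a\in\mathcal N,\ j\in[n]),$$
with repetitions as needed. This set is symmetric, and $\|b_i\|^2\le\eta$. Put $b_0=0$ and
$$s=\sqrt{1-u},\qquad\nu_j=\|e+sb_j\|,\qquad\psi_j=\frac{e+sb_j}{\nu_j},\qquad r_i=\frac u{\nu_i^2}.$$
Let $G$ be the Gram matrix of the $\psi_j$. It is encoded by the rational matrix $M_{jk}=1+(1-u)\langle b_j,b_k\rangle$. We can take $K$ polynomial in $n$, and then the construction takes polynomial time.

*Step 2: the profile belongs to the class.* First,
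$$D_{0i}=4(1-\cos\theta_i)\le2\tan^2\theta_i\le2s^2\eta\le(1+\varepsilon)\frac{1-u}{\ln K}.$$
Next, $s^2\eta\Lambda_K\le(1-u)(1+\varepsilon)(1+o(1))\le1$ once $K$ exceeds a constant depending on $u$ and $\varepsilon$, which we assume. With $\xi$ from Lemma 12, the functions $(1+s\langle b_j,\xi\rangle)/\nu_j$ are then nonnegative and have Gram matrix $G$. So the profile is realizable.

Finally, $\sqrt u\,e$ is admissible. Every admissible $v$ satisfies $\langle v,e\pm sb_i\rangle\le\sqrt u$, hence $\langle v,e\rangle\le\sqrt u$. Lemma 10 gives $U=u$.

*Step 3: if $S\in\mathrm{CUT}_n$, then $V=u$.* Take a random sign vector $\sigma$ with $\mathbb E\sigma\sigma^\top=S$. Multiplying it by an independent uniform sign makes it centered. Take $\xi$ from Lemma 13(c), independent of $\sigma$. The isometry
$$e\mapsto1,\qquad a\mapsto\langle a,\xi\rangle,\qquad y_j\mapsto\sigma_j$$
sends every $e+b_j$ to a nonnegative function. Thus both terms of
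$$G_{jk}=\frac u{\nu_j\nu_k}+\frac{s^2\langle e+b_j,e+b_k\rangle}{\nu_j\nu_k}$$
are completely positive matrices. The first is feasible in (3) and has value $u$.

*Step 4: a quantitative converse.* We claim that
$$u-V\ge\frac{1-u}{m^3}\Big(\frac{\operatorname{dist}_\infty(S,\mathrm{CUT}_n)}{13}\Big)^4,\tag{7}$$
where the distance is entrywise. Put $\kappa=(u-V)/s^2\ge0$ and $\omega=(m^3\kappa)^{1/4}$. We must show that the distance is at most $13\omega$. It is always at most $2$, so assume $\omega\le1$.

Let $A$ attain (3) and let $B=G-A$. Since $0\preceq A,B\preceq G$, they define positive semidefinite forms on $\mathcal E=\operatorname{span}\{\psi_j\}$, with $A(\psi_j,\psi_k)=A_{jk}$ and likewise for $B$. Their sum is the inner product. Write $A[x]=A(x,x)$.

We have $A[e]=V$ and $A[e\pm sb_i]\le u$. Averaging the two signs gives $A[b_i]\le\kappa$. By convexity the same bound holds on $\operatorname{conv}\{b_i\}$, which contains the ball in (b) and the vectors $\eta y_j/(1+\eta)$. Since $1/\eta\le m$,
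$$A[x]\le m\kappa\quad\text{for unit }x\in\mathbb R^m,\qquad A[y_j]\le4m^2\kappa.\tag{8}$$

Since $B\in\mathrm{CP}$, there is a linear map $J$ from $\mathcal E$ to functions on a finite set with $\langle Jx,Jx'\rangle=B(x,x')$ and $J\psi_j\ge0$. Define, pointwise,
$$F=Je/s,\qquad H=\max_{a\in\mathcal N}Ja,\qquad Y_j=Jy_j.$$
Then $\|F\|^2=1+\kappa$. The inequalities $J(e\pm sb_i)\ge0$ give $|Jb_i|\le F$. In particular,
$$0\le H\le F,\qquad H+\eta|Y_j|\le(1+\eta)F.\tag{9}$$

For an orthonormal basis $x_1,\dots,x_m$ of $\mathbb R^m$, property (b) gives $H^2\ge\frac1m\sum_t(Jx_t)^2$. By (8), $\|H\|^2\ge1-m\kappa$. Hence
$$\|F-H\|^2\le\|F\|^2-\|H\|^2\le2m\kappa.$$
Put $W=(F-H)/\eta$, so that $\|W\|\le\sqrt2\,\omega^2$. By (9), $|Y_j|\le F+W$, and therefore
$$(F-|Y_j|)^2=F^2-Y_j^2+2|Y_j|(|Y_j|-F)\le F^2-Y_j^2+2|Y_j|W.$$
By (8), $1-4m^2\kappa\le\|Y_j\|^2\le1$. Summing over the finite set yields
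$$\big\|F-|Y_j|\big\|^2\le5m^2\kappa+2\sqrt2\,\omega^2\le9\omega^2 .$$

Let $\sigma_j\in\{\pm1\}$ be the sign of $Y_j$, chosen arbitrarily where $Y_j=0$. Then $\|\sigma_jF-Y_j\|\le3\omega$. The matrix $S'_{ij}=\langle\sigma_iF,\sigma_jF\rangle/(1+\kappa)$ is an average of sign matrices with weights $F^2/\|F\|^2$, so it lies in $\mathrm{CUT}_n$. Since $S_{ij}=\langle Y_i,Y_j\rangle+A(y_i,y_j)$ and $\|F\|\le\sqrt2$,
$$|S'_{ij}-S_{ij}|\le\kappa+3\omega(\sqrt2+1)+4m^2\kappa\le13\omega.$$
This proves (7).

*Step 5: conclusion.* Steps 3 and 4 show that $V=U$ if and only if $S\in\mathrm{CUT}_n$. For part 1, take $n=3$ and let all off-diagonal entries of $S$ equal $-1/2$. The entries of $S$ sum to zero, while those of any $\sigma\sigma^\top$ sum to at least one. So $S\notin\mathrm{CUT}_3$, and the construction works for every large $K$.

For part 2, the equivalence proves NP-hardness. By Cramer's rule, the facets of $\mathrm{CUT}_n$ have integer descriptions of polynomial length. A rational $S$ outside $\mathrm{CUT}_n$ is therefore at distance at least $2^{-\mathrm{poly}(|S|)}$ from it, where $|S|$ is its encoding length. By (7), computing $V$ to polynomially many bits decides membership. ∎

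**Computing $U$.** Writing $v=\sum_{j=0}^Kx_j\sqrt{M_{jj}}\,\psi_j$ in Lemma 10 gives
$$\sqrt{UM_{00}}=\max\big\{(Mx)_0:\ x^\top Mx\le1,\ 0\le(Mx)_i\le\sqrt{r_iM_{ii}}\text{ for }i\in[K]\big\}.$$
Round each square root in the constraints down to a rational with relative error at most $2^{-N}$. Rescaling $x$ shows that the value changes by at most the same relative amount. Whether the rounded problem reaches a given rational value is decided by minimizing $x^\top Mx$ under rational linear constraints. Such convex quadratic programs can be solved exactly in polynomial time [24]. Bisection therefore computes $U$ to any prescribed number of bits in polynomial time.
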